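# The Threshold for Coupling From the Past on Independent Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large the activity $\lambda$ can be before coupling from the past stops working for the hard core gas model. Huber built a bounding chain for the chain of Dyer and Greenhill, proved it efficient for $\lambda\le 2/(\Delta-2)$, and suggested that it might remain so for larger $\lambda$. We show that on random $\Delta$-regular graphs, for every $\Delta\ge3$, it has a sharp threshold at the tree uniqueness point $\lambda_c(\Delta)$. It takes $O(n\log n)$ steps below this point and exponentially many above it. The upper bound also holds on every graph of large constant girth. For large $\Delta$, the failure extends to every Markovian coupling of every flip chain of bounded order. It begins at $(1+o(1))\lambda_c$ and covers a range of $\lambda$ where Glauber dynamics mixes in $O(n\log n)$ steps.

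## 1 Introduction

Let $G=(V,E)$ have $n$ vertices and maximum degree at most $\Delta$, where $\Delta\ge 3$. A set $X\subseteq V$ is independent if it spans no edge. The hard core gas model gives such a set probability $\pi(X)=\lambda^{|X|}/Z_\lambda$. On the infinite $\Delta$-regular tree the model has a unique Gibbs measure up to

$$\lambda_c(\Delta)=\frac{(\Delta-1)^{\Delta-1}}{(\Delta-2)^\Delta}\sim\frac e\Delta .$$

Approximate sampling takes polynomial time below this value [22] and is hard in the worst case above it [20].

Coupling from the past (CFTP) [19] samples exactly by running a Markov chain from all states at once until they agree. A bounding chain [11, 14] detects this agreement. Huber [13] gave one for the insert, delete and swap chain of Dyer and Greenhill [6], and proved that it is efficient when $\lambda\le2/(\Delta-2)$. Since the algorithm decides for itself when to stop, he pointed out that it could be useful for larger $\lambda$ too. This leaves two questions. How far does it work? And does some version of it work whenever the underlying chain mixes rapidly?

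Mixing is now much better understood. Glauber dynamics mixes in $O(n\log n)$ steps for all $\lambda<\lambda_c$ [3], and on random regular graphs for all $\lambda<1/(3\sqrt\Delta)$ [2]. Exact samplers that do not use CFTP also reach $\lambda_c$ [8, 10]. None of these results shows that a bounding chain coalesces.

Less is known about couplings. Mossel and Sly [17] reach the tree threshold for the ferromagnetic Ising model, using monotonicity. Efthymiou et al. [7] couple two copies of the hard core Glauber dynamics up to $(1-\varepsilon)\lambda_c$, for large $\Delta$ and girth at least 7. On the negative side, Kumar and Ramesh [15] constructed graphs on which Markovian couplings fail for a rapidly mixing chain on matchings. Ding et al. [5] found the limit of contracting bounding chains for colorings.

Closest to our question are the simulations of Péron and Budzynski [18] for Ising spin glasses on sparse random graphs. These suggest that the single site bounding chain works exactly up to tree uniqueness. They prove fast coalescence of that chain under Dobrushin's condition, and of a block version up to uniqueness at large average degree.

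We prove that the hard core model has such a sharp threshold, at every degree. Let $\tau$ be the number of steps that Huber's bounding chain needs to coalesce. The expected number of steps used by CFTP is within a constant factor of $E[\tau]$. "With high probability" refers to the choice of the graph as $n\to\infty$, with $\Delta$ and $\lambda$ fixed.

**Theorem 1** *Let $\Delta\ge3$ and $\lambda<\lambda_c(\Delta)$. There are constants $g$ and $C$ such that $E[\tau]\le Cn\ln (2n)$*

*(a) on every graph of maximum degree at most $\Delta$ and girth at least $g$, and*

*(b) with high probability on a random $\Delta$-regular graph.*

**Theorem 2** *Let $\Delta\ge3$ and $\lambda>\lambda_c(\Delta)$. There is $c>0$ such that, with high probability on a random $\Delta$-regular graph, $P(\tau\le e^{cn})\le e^{-cn}$.*

One might hope to pass $\lambda_c$ with a better test for coalescence, a better coupling, or moves longer than a swap. Following Vigoda's flip dynamics for colorings [21], call $P$ a *flip chain of order $k$* if, for distinct independent sets $X$ and $X'$,

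$$P(X,X')=\kappa\big(G[X\triangle X']\big)\,\lambda^{|X'\setminus X|}.$$

Here $\kappa\ge0$ depends only on the isomorphism type, and vanishes except on trees with at most $k$ vertices. Every flip chain is reversible for $\pi$. Glauber dynamics has order 1, and the Dyer and Greenhill chain has order 2. In a *Markovian coupling*, each of two copies steps according to $P$ given the joint past.

**Theorem 3** *For every $k$ and $\varepsilon>0$ there is $\Delta_0$ with the following property. If $\Delta\ge\Delta_0$ and $(e+\varepsilon)/\Delta\le\lambda\le\Delta^{-\varepsilon}$, there is $c>0$ such that the following holds with high probability on a random $\Delta$-regular graph. Under every Markovian coupling of every flip chain of order $k$, two copies started from independent samples of $\pi$ meet within $e^{cn}$ steps with probability at most $e^{-cn}$.*

Two copies driven by the same random maps form a Markovian coupling. Together with [2], this answers the second question negatively.

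**Corollary 1** *Fix $\varepsilon>0$, let $\Delta$ be large, and let $(e+\varepsilon)/\Delta\le\lambda<1/(3\sqrt\Delta)$. With high probability on a random $\Delta$-regular graph, Glauber dynamics mixes in $O(n\log n)$ steps, yet CFTP needs $e^{\Omega(n)}$ steps for every representation of a step as a random map.*

We make no claim at $\lambda=\lambda_c$ or for graphs with many short cycles. Theorem 3 locates the threshold only asymptotically in $\Delta$.

Throughout, $N(v)$ is the neighborhood of $v$, $N[v]=N(v)\cup\{v\}$, and $B(v,r)$ is the induced ball of radius $r$. The positive constants $c$ and $C$ may change from line to line and never depend on $n$.

## 2 Coupling From the Past

CFTP represents each step as a random map on the state space, and composes independent maps until the result is known to be constant. Our maps have a parameter $p\in[0,1]$.

**Chain Step**

> **Choose** $v$ uniformly from $V$
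>
> **Choose** a tolerance $j=-1,0,1$ with probabilities $\frac1{1+\lambda},\ \frac{(1-p)\lambda}{1+\lambda},\ \frac{p\lambda}{1+\lambda}$
>
> **If** $|N(v)\cap X|\le j$, add $v$ to $X$ and remove $N(v)$ from $X$; **else** remove $v$ from $X$

The Dyer and Greenhill chain is $p=1/4$, and Glauber dynamics is $p=0$. Theorems 1 and 2 hold for every $p$.

### 2.1 The Bounding Chain

The bounding chain keeps two sets $L\subseteq U$, starting from $(\emptyset,V)$. The vertices of $D=U\setminus L$ are *unknown*, and $\tau$ is the first step at which $D=\emptyset$.

**Bounding Chain Step**

> **Choose** $v$ and $j$ as above, and **set** $\ell=|N(v)\cap L|$ and $u=|N(v)\cap U|$
>
> **If** $\ell\le j$, add $v$ to $U$ and remove $N(v)$ from $L$; **else** remove $v$ from $U$
>
> **If** $u\le j$, add $v$ to $L$ and remove $N(v)$ from $U$; **else** remove $v$ from $L$

For $p=1/4$ these rules combine the six cases of [13], with the insertion probability in its first case read as $\lambda/(1+\lambda)$.

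Call $(L',U')$ *wider* than $(L,U)$ if $L'\subseteq L$ and $U'\supseteq U$. Then $\ell'\le\ell$ and $u'\ge u$, so each rule preserves this relation. When $L=U=X$ the step is the chain step. Hence $L\subseteq X\subseteq U$ for every trajectory $X$.

A step at $v$ creates unknown vertices only if $\ell\le j<u$. In that case $v$ had an unknown neighbor, $v$ is unknown afterwards, and all new unknown vertices lie in $N[v]$.

In Sections 3 and 4 each vertex is updated at the rings of its own rate one Poisson clock, so steps occur at rate $n$. A *relay* of length $m$ from $z$ to $v$ is a sequence of rings, at increasing times, at vertices $x_1,\dots,x_m$ with $z\in N[x_1]$, $v\in N[x_m]$ and $\operatorname{dist}(x_i,x_{i+1})\le2$. Information travels only along relays. Put $h=\Delta^2+1$. In a time interval of length $t$, the expected number of relays of length $m$ to a given vertex, or from a given vertex, is at most

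$$(ht)^m/m!\le(eht/m)^m. \tag{1}$$

### 2.2 Random Regular Graphs

For fixed $r$ and $\eta\in(0,1)$, a random $\Delta$-regular graph has the following properties with high probability.

**(G1)** The ball $B(v,r)$ is a tree for all but $\ln\ln\ln n$ vertices $v$.

**(G2)** Apart from the simple eigenvalue $\Delta$, all adjacency eigenvalues have absolute value at most $2\sqrt{\Delta-1}+o(1)$.

**(G3)** Every set of $s\le\Delta^{-b}n$ vertices spans at most $(1+\eta)s$ edges, where $b=b(\eta)$ does not depend on $\Delta$.

**(G4)** For some $\delta=\delta(\eta,\Delta)>0$, every subgraph on $s\le\delta n$ vertices becomes a forest after at most $\eta s+o(n)$ edges are deleted.

(G1) holds because the expected number of short cycles is bounded, and (G2) is Friedman's theorem [9]. For (G3), the expected number of violating sets of size $s$ in the configuration model is at most $(en/s)^s(e\Delta s/n)^{(1+\eta)s}$. For large $b$ these terms sum to $o(1)$.

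For (G4), first delete $o(n)$ edges to destroy the cycles shorter than $2/\eta$. At most $\eta s/2$ components still contain a cycle. By (G3) with $\eta/2$, these components together have at most $\eta s/2$ more edges than vertices.

## 3 Analysis Below the Threshold

Huber showed that $|D|$ shrinks in expectation at every step. We look instead at a long constant time $T$, and trace an unknown vertex back to the unknown vertices that caused it, as in information percolation [16]. A vertex is unknown at time $T$ with probability $e^{-\Omega(T)}$, but it has $e^{\Theta(T)}$ possible causes. The main step shows that its actual causes are far fewer.

Fix $\lambda<\lambda_c$, and let $\pi_F(v)$ be the probability that $v$ is occupied in the model on $F$. There are $C,\gamma>0$ and $\rho<1$ such that the following hold for every finite forest $F$ of maximum degree at most $\Delta$, every $v\in F$ and every $r\ge1$.

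**(F1)** Deleting any set of vertices at distance at least $r$ from $v$ changes $\pi_F(v)$ by at most $C\rho^r$.

**(F2)** $\sum_{z:\operatorname{dist}(v,z)=r}|\pi_F(z)-\pi_{F-v}(z)|\le C\rho^r$.

**(F3)** From any start, the chain on $F$ at time $t$ is within total variation distance $C|F|e^{-\gamma t}$ of stationarity.

(F1) is strong spatial mixing [22], and (F2) follows from the decay of total influence on trees [4]. For (F3), relative entropy decays at a constant rate under continuous time Glauber dynamics [3]. Swaps only add nonnegative terms to the entropy production, and Pinsker's inequality gives the claim.

### 3.1 Local Chains

For $\Lambda\subseteq V$, let $\partial\Lambda$ be the set of vertices of $\Lambda$ with a neighbor outside $\Lambda$. The *local chain* is the bounding chain on $G[\Lambda]$ started from $(\emptyset,\Lambda)$, except that $u=\infty$ at vertices of $\partial\Lambda$. It uses only the clocks in $\Lambda$. Let $D^\Lambda_t$ be its unknown set.

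**Lemma 1** *(a) If $\Lambda\subseteq\Lambda'$, then $D_t^{\Lambda'}\cap\Lambda\subseteq D_t^\Lambda$. Also $D_t\cap\Lambda\subseteq D_t^\Lambda$ for the bounding chain on $G$ from any start.*

*(b) Let $G[\Lambda]$ be a tree and $v\in\Lambda\setminus\partial\Lambda$. Form $\Lambda^+$ and $\Lambda^-$ by deleting the vertices of $\partial\Lambda$ at odd and at even distance from $v$, respectively. Then*

$$P(v\in D^\Lambda_t)\le\pi_{\Lambda^+}(v)-\pi_{\Lambda^-}(v)+C|\Lambda|e^{-\gamma t}.$$

**Proof.** (a) The chain on $\Lambda$ stays wider than the restriction of the larger chain. At a ring in $\Lambda$, its value of $\ell$ is no larger and its value of $u$ is no smaller. A ring outside $\Lambda$ affects the restriction only by removing vertices of $\partial\Lambda$, and these never belong to the local $L$.

(b) Let $X^+$ consist of the vertices of $U$ at even distance from $v$ and the vertices of $L$ at odd distance. Define $X^-$ with the parities reversed. By the two rules, $X^\pm$ performs the ordinary chain on $G[\Lambda^\pm]$. Since $P(v\in D_t^\Lambda)=P(v\in X_t^+)-P(v\in X^-_t)$, the claim follows from (F3). $\square$

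### 3.2 Unknown Clusters Are Thin

For large $T$, put

$$a=2eh,\qquad K=\lceil T^{1/4}\rceil,\qquad R_0=\lceil 2aT\rceil,\qquad R=R_0+K^2.$$

Fix $v$ such that $\Gamma=B(v,R)$ is a tree, and root it at $v$. Apply Lemma 1 and (F1) with $\Lambda=B(v,\lfloor cT\rfloor)$ for a small $c$. This gives $\gamma'>0$, depending only on $\Delta$ and $\lambda$, with

$$P(v\in D_T^\Gamma)\le Ce^{-\gamma'T}. \tag{2}$$

Consider the vertices of $B(v,R_0)$ that lie in $D^\Gamma_t$ for some $t\in[K^3,T]$. Let $\mathcal C$ be the component of $v$ among them, or the empty set if $v$ is not one of them.

**Lemma 2** *For every $\delta\in(0,1)$ and all large $T$,*

$$P\big(|\mathcal C|>2\Delta^KT^2(1-\delta)^{-R_0}\big)\le2^{1-T^2}.$$

**Proof.** For $y$ at depth at most $R_0-K$, let $\Lambda_y$ consist of $y$ and its descendants at most $K+K^2$ levels below it. The boundary of $\Lambda_y$ lies in $y$ and the bottom level. Let $E_y$ be the event that some vertex exactly $K$ levels below $y$ lies in $D_t^{\Lambda_y}$ for some $t\in[K^3,T]$. For vertices $y$ at the same depth these events are independent, because the sets $\Lambda_y$ are disjoint.

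Apply Lemma 1(b), using (F2) for the deletion of $y$ and (F1) for deletions at the bottom. At any time $t\ge K^3$, the expected number of vertices of $D_t^{\Lambda_y}$ that are $K$ levels below $y$ is at most

$$C\rho^K+C\Delta^K\rho^{K^2}+C\Delta^{K^2+2K+1}e^{-\gamma K^3}=o(1/T).$$

An unknown vertex $z$ stays unknown for one more unit of time if no clock in $N[z]$ rings, which has probability at least $e^{-\Delta-1}$. Integrating over $[K^3,T+1]$ therefore shows that $P(E_y)\to0$ uniformly. Take $T$ so large that $P(E_y)^\delta\le1/(2e\Delta)$ for all $y$.

Let $\mathcal C'$ be the set of vertices of $\mathcal C$ that have a descendant in $\mathcal C$ exactly $K$ levels below. If nonempty, it is a subtree containing $v$. By Lemma 1(a), $E_y$ holds for each $y\in\mathcal C'$. Let $n_r$ and $s_r$ count the vertices of $\mathcal C'$ at depth $r$ and at depth at most $r$.

Suppose that $s_r\ge T^2$ and $n_r\ge\delta s_r$ for some $r$. Then some subtree containing $v$ has $s\ge T^2$ vertices, has at least $\delta s$ of them on its last level, and has $E_y$ true throughout that level. There are at most $(e\Delta)^s$ subtrees of size $s$ containing $v$. So this has probability at most $\sum_{s\ge T^2}2^{-s}\le 2^{1-T^2}$.

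Otherwise $s_r\le\max\{T^2,s_{r-1}/(1-\delta)\}$ for all $r$, and so $|\mathcal C'|\le T^2(1-\delta)^{-R_0}$. Finally, $|\mathcal C|\le\Delta^K(1+|\mathcal C'|)$. $\square$

### 3.3 Contraction

A *thread* is a right continuous path $z(t)\in D_t$, $0\le t\le T$, that moves only at rings. At a ring of $x$ it may move within $N[x]$, provided that $x$ is unknown just afterwards. By the description in Section 2.1 of how unknown vertices arise, every vertex of $D_T$ ends a thread.

Let $A(v)$ be the set of starting points of threads of $D^\Gamma$ that end at $v$ and move at most $aT$ times.

**Lemma 3** *If $T$ is large in terms of $\Delta$ and $\lambda$, then $E|A(v)|\le1/4$.*

**Proof.** Such a thread stays in $B(v,R_0)$, as do the ringing vertices it uses. Hence its position at time $K^3$ lies in $\mathcal C$. By (1), the probability that a relay of length $\lceil\delta T\rceil$ runs to a vertex of $B(v,R_0)$ during $[0,K^3]$ is $e^{-\Omega(T\log T)}$. If there is no such relay, then $|A(v)|\le|\mathcal C|h^{\delta T}$.

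We always have $|A(v)|\le h^{aT}$, and $A(v)$ is empty unless $v\in D_T^\Gamma$. So (2) and Lemma 2 give

$$E|A(v)|\le Ce^{-\gamma'T}\Delta^KT^2(1-\delta)^{-R_0}h^{\delta T}+h^{aT}\big(2^{1-T^2}+e^{-\Omega(T\log T)}\big).$$

For a small enough fixed $\delta$, this tends to 0 as $T\to\infty$. $\square$

**Proof of Theorem 1.** Let $A'(v)$ be the set of $z$ from which a relay longer than $aT$ runs to $v$ during $[0,T]$. By (1), for large $T$ the probabilities $P(z\in A'(v))$ sum to at most $1/4$ over $z$, and also over $v$.

By Lemma 1(a), a thread of $D$ that ends at $v$ and moves at most $aT$ times is a thread of $D^\Gamma$. So whenever $B(v,R)$ is a tree,

$$v\in D_T\quad\Longrightarrow\quad D_0\cap\big(A(v)\cup A'(v)\big)\ne\emptyset. \tag{3}$$

The sets $A(v)$ and $A'(v)$ depend only on the rings and tolerances in $[0,T]$.

For (a), take $g=2R+2$. By (3), the quantity $\max_vP(v\in D_t)$ is at least halved in each period of length $T$. Hence $P(D_{mT}\neq\emptyset)\le n2^{-m}$. The expected time is $O(\log n)$, and the expected number of steps is $n$ times this.

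For (b), let $b$ be one more than the number of $v$ for which $B(v,R)$ is not a tree. All the other balls are complete regular trees. For their centers, $P(z\in A(v))$ is therefore a fixed function of $\operatorname{dist}(z,v)$. Spheres in $G$ are no larger than spheres in the tree, so the sum of this function over $v$ is at most $1/4$. By (3),

$$E\big[|D_T|\bigm| L_0,U_0\big]\le\tfrac12|D_0|+b.$$

Thus $|D|$ contracts in expectation by a factor $3/4$ per period while it exceeds $4b$. It reaches $[0,4b]$ after $O(\log n)$ periods on average, and from there it returns after $O(1)$ periods on average.

When $|D|\le4b$, the following has probability at least $e^{-Cb}$: in the next period every vertex of $D$ rings, and every ring in or next to $D$ has tolerance $-1$. This empties $D$. The expected number of periods is therefore $O(\log n+e^{Cb})$, which is $O(\log n)$ by (G1). $\square$

## 4 Analysis Above the Threshold

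Fix $\lambda>\lambda_c$, and let $G$ be a random $\Delta$-regular graph. Statements in this section hold with high probability. Terms $o(1)$ are uniform over starting states and over bounded intervals of time.

Let $\tilde G$ be the bipartite double cover of $G$, with sides $V^+$ and $V^-$. The bounding chain never has an edge between $L$ and $U$. So placing $U$ on $V^+$ and $L$ on $V^-$ gives an independent set $\sigma$ of $\tilde G$. The two rules of the bounding chain are exactly the chain steps at the two copies of $v$. We call this the *tied* chain, since both copies use the same clock and tolerance. In the *free* chain they are independent. Let $P_t$ be the semigroup of the free chain, which is reversible for the hard core measure $\mu$ on $\tilde G$.

Order states by inclusion on $V^+$ and reverse inclusion on $V^-$. Steps preserve this order, and the top state is $V^+$. Put

$$M(\sigma)=\frac{|\sigma\cap V^+|-|\sigma\cap V^-|}{n}.$$

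For the bounding chain, $M=|D|/n$. The tied chain does not preserve $\mu$, so a bottleneck for $\mu$ says nothing directly about it. We will build a trap that is defined by local statistics and that the free chain returns to from every one of its states. Such a trap holds the tied chain too.

### 4.1 Comparing the Two Chains

A *local average* is a function $F=\frac1n\sum_{x\in\tilde G}F_x$, where $|F_x|\le1$ and $F_x$ depends only on a ball of fixed radius around $x$.

**Lemma 4** *Fix $\xi>0$ and $t_1$. Let $F$ be a local average, or let $F=P_sM$ with $s\le t_1$. For either chain, every start $\sigma$ and every $t\le t_1$,*

$$P\big(|F(\sigma_t)-P_tF(\sigma)|>\xi\big)\le e^{-cn}.$$

**Proof.** Evaluate $F_x$ on the process in which only the clocks within distance $R$ of $x$ ring. The result equals $F_x(\sigma_t)$ unless a relay runs from just outside $B(x,R)$ to the ball on which $F_x$ depends. That event depends on clocks within distance $R+2$, and by (1) its probability is as small as we like for large $R$.

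If $B(x,R+1)$ projects injectively to $G$, the truncated variable has the same law under both chains. By (G1) this holds for all but $o(n)$ vertices.

The truncated variables and the indicators of the relay events each split into a bounded number of families of independent variables. Hoeffding's inequality now gives the claim for local averages. The same truncation shows that $P_sM$ is uniformly close to a local average. $\square$

### 4.2 Stability of the Tree Recursion

Put $d=\Delta-1$ and $\theta=\lambda/(1+\lambda)$, and let

$$f(q_1,q_2,\dots)=\frac{\lambda\prod_i(1-q_i)}{1+\lambda\prod_i(1-q_i)}.$$

The *inputs* of a directed edge $e=(y,x)$ of $\tilde G$ are the $d$ edges $(z,y)$ with $z\ne x$. Given $\sigma$, let $q_e^0=\mathbf 1\{y\in\sigma\}$, and let $q_e^{r+1}$ be $f$ applied to the values $q^r$ at the inputs of $e$. Let $q_x^r$ be $f$ applied to the values $q^r$ at all $\Delta$ edges into $x$.

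If $B(x,r+1)$ is a tree, then $q_x^r$ is the probability under $\mu$ that $x$ is occupied, given $\sigma$ outside $B(x,r)$. The local average

$$M_r(\sigma)=\frac1n\Big(\sum_{x\in V^+}q_x^r-\sum_{x\in V^-}q_x^r\Big)$$

is increasing in $\sigma$. For $\sigma=V^+$, the values on edges leaving $V^\pm$ converge to limits $a_\pm$ as $r\to\infty$, and $M_r(V^+)$ decreases to a limit $m_*$. Nonuniqueness on the tree means that $a_+>a_->0$ and $m_*>0$.

**Lemma 5** *There are $r_0$ and $\varepsilon_1>0$ such that for every $\xi>0$ there is $r$ for which, for all $\sigma$,*

$$M_{r_0}(\sigma)\ge m_*-2\varepsilon_1\quad\Longrightarrow\quad M_r(\sigma)\ge m_*-\xi.$$

**Proof.** We begin with the known fact that $d\sqrt{a_+a_-}<1$. The equations $a_\pm/(1-a_\pm)=\lambda(1-a_\mp)^d$ show that $\psi(s)=s+(d-1)\ln(1-e^s)$ takes the same value at $\ln a_-$ and $\ln a_+$. Since $\psi'$ is strictly concave, it is positive at their midpoint. It is also decreasing and vanishes at $-\ln d$, which proves the fact.

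Let $a_e$ be the limit belonging to $e$, and put

$$x_e^r=\frac{|q^r_e-a_e|}{(1-a_e)\sqrt{a_e}}.$$

With this scaling, each partial derivative of the recursion at the fixed point has absolute value $\sqrt{a_+a_-}$. So there are $\eta>0$ and $\rho<1$ such that, if every input $e'$ of $e$ has $x^r_{e'}\le\eta$, then

$$x_e^{r+1}\le\frac\rho d\sum_{e'}x_{e'}^r. \tag{4}$$

Let $S_r=\{e:x_e^r>\eta\}$. Each edge is an input of $d$ others, so

$$|S_{r+1}|\le d|S_r|,\qquad\sum_ex_e^{r+1}\le\rho\sum_ex_e^r+C|S_r|. \tag{5}$$

Next we show that large deviations must branch. For $r\ge1$, the quantities $-\ln(1-q^r_e)$ lie in $[0,\ln(1+\lambda)]$. In these coordinates, every partial derivative of the recursion has absolute value at most $\theta$. Now $q_e^{r+K}$ is computed from $d^K$ values $q^r$, one for each nonbacktracking walk of length $K$ into $e$. Changing one of them changes $x_e^{r+K}$ by at most $C\theta^K$. Fix $K$ with $C\theta^K<(1-\rho)\eta$. By (4), if $e\in S_{r+K}$, then at least two of these walks start in $S_r$.

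Mark the tails of the edges in $S_r$, and fix $J\ge2$ with $2^{J-2}\ge4\Delta h^K$. Let $Q$ be the set of vertices within distance $JK$ of a mark, so that $|Q|\le\Delta^{JK+1}|S_r|$. A forest in $G$ lifts to a forest in $\tilde G$. So by (G4) there is $\delta>0$ with the following property. If $|S_r|\le\delta n$, we can make $\tilde G[Q]$ a forest by deleting so few edges that at most $|S_r|/4+o(n)$ directed edges have their tail within distance $JK$ of a deleted edge.

Let $e\in S_{r+JK}$ be any other directed edge. Applying the branching property $J$ times gives $2^J$ distinct paths in the forest from the tail of $e$ to marks. At a branch point of the second stage, three different branches each contain at least $2^{J-2}$ marks. This point is within distance $2K$ of the tail of $e$.

A forest has at most $|S_r|/2^{J-2}$ such points. To see this, root each tree, and call a vertex heavy if its subtree contains at least $2^{J-2}$ marks. The heavy vertices form a forest with at most $|S_r|/2^{J-2}$ leaves, and each such point has two heavy children.

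Each point accounts for at most $\Delta h^K$ edges $e$. We conclude that

$$|S_r|\le\delta n\quad\Longrightarrow\quad|S_{r+JK}|\le\tfrac12|S_r|+o(n). \tag{6}$$

Finally, the partial derivatives of $f$ are bounded away from 0 on $[0,\theta]^\Delta$. By monotonicity,

$$M_{r_0}(V^+)-M_{r_0}(\sigma)\ge\frac cn\sum_e\big|q_e^{r_0}(V^+)-q_e^{r_0}(\sigma)\big|,$$

where $c$ does not depend on $r_0\ge1$. So for large $r_0$ and small $\varepsilon_1$, the hypothesis gives $|S_{r_0}|\le\delta n$. By (5) and (6), $\frac1n\sum_ex_e^r$ is then as small as we like for a large fixed $r$. This puts $M_r(\sigma)$ within $\xi$ of $m_*$. $\square$

### 4.3 Entropy

We use relative entropy as a Lyapunov function, an idea due to Holley [12]. Run the free chain from $\sigma$. Let $nH_t(\sigma)$ be the relative entropy of its law at time $t$ with respect to $\mu$, and let $I_t(\sigma)=-\frac d{dt}H_t(\sigma)\ge0$. Note that $0\le H_t\le C$.

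**Lemma 6** *For every $\xi\in(0,\varepsilon_1)$ there is $\iota(\xi)>0$ such that, for $t>0$ in any bounded interval and $n$ large,*

$$m_*-\varepsilon_1\le P_tM(\sigma)\le m_*-\xi\quad\Longrightarrow\quad I_t(\sigma)\ge\iota(\xi).$$

**Proof.** Let $\varphi$ be the density of the law at time $t$. Suppose that $B(x,r+1)$ is a tree, and let $\bar\varphi$ be the conditional expectation of $\varphi$ under $\mu$ given the configuration outside $B(x,r)$. Then

$$\big|E[\mathbf 1\{x\in\sigma_t\}-q_x^r(\sigma_t)]\big|\le E_\mu|\varphi-\bar\varphi|\le C_r\sum_{y\in B(x,r)}\sum_{\zeta\ni y}\mu(\zeta)|\varphi(\zeta)-\varphi(\zeta-y)|.$$

The last step holds because configurations that agree outside the ball have comparable weights, and are joined by a bounded number of deletions and insertions inside it.

Keeping only insertions and deletions in the entropy production gives

$$nI_t\ge\frac1{1+\lambda}\sum_y\sum_{\zeta\ni y}\mu(\zeta)\big(\varphi(\zeta)-\varphi(\zeta-y)\big)\ln\frac{\varphi(\zeta)}{\varphi(\zeta-y)}.$$

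Sum the first display over $x$. Then apply $(\alpha-\beta)^2\le(\alpha+\beta)(\alpha-\beta)\ln(\alpha/\beta)$ and the Cauchy–Schwarz inequality. We obtain

$$|P_tM_r(\sigma)-P_tM(\sigma)|\le C_r\sqrt{I_t(\sigma)}+o(1). \tag{7}$$

Now take $r$ from Lemma 5 for $\xi/2$. Suppose that $P_tM(\sigma)\ge m_*-\varepsilon_1$ and that $I_t(\sigma)$ is small. By (7), $P_tM_{r_0}(\sigma)\ge m_*-3\varepsilon_1/2$. By Lemmas 4 and 5, $M_r(\sigma_t)\ge m_*-\xi/2$ with probability $1-o(1)$. A second use of (7) gives $P_tM(\sigma)>m_*-\xi$. $\square$

We also need a theorem of Sly and Sun [20, Theorem 5(b)]. On bipartite graphs that converge locally to the $\Delta$-regular tree and have edge expansion bounded below, $|M|\to m_*$ in probability under the hard core measure. By (G1) and (G2), this applies to $\tilde G$.

Let $\mathsf H$ be the binary entropy function, and put $\omega(\varepsilon)=2\mathsf H(2\varepsilon)+4\varepsilon|\ln\lambda|+\varepsilon$.

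**Lemma 7** *For every $\varepsilon\in(0,1/4)$ there is $s>0$ such that, for $t\ge s$ in any bounded interval and $n$ large, $P_tM(V^+)\ge m_*-\varepsilon$ and*

$$P_tM(\sigma)\ge m_*-\varepsilon\quad\Longrightarrow\quad H_t(\sigma)\le\omega(\varepsilon).$$

**Proof.** Some $t\le s$ has $I_t(V^+)\le C/s$, and $P_tM(V^+)$ is nonincreasing by monotonicity. So (7) gives $P_sM(V^+)\le M_r(V^+)+C_r/\sqrt s+o(1)$. Choosing $r$ and then $s$ large, we get $P_tM(V^+)\le m_*+\varepsilon$ for all $t\ge s$.

Start a free chain $\sigma_t^*$ from $\mu$ conditioned on $M\ge0$. By symmetry its density is at most 2 at all times, so its relative entropy is at most $\ln2$. Also $|M(\sigma^*_t)|\to m_*$ in probability at each time. A ring changes $M$ by at most $2/n$, so with probability $1-o(1)$ the sign of $M$ does not change between times at most $m_*/8$ apart. Hence $E[M(\sigma_t^*)]\ge m_*-o(1)$. The first claim follows by monotonicity.

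Now drive $\sigma_t$, $\sigma_t^*$ and the chain from $V^+$ with the same clocks and tolerances. The Hamming distance between two ordered states is $n$ times their difference in $M$. Comparing both chains with the top one gives $E|\sigma_t\triangle\sigma_t^*|\le4\varepsilon n$. So their Shannon entropies differ by at most $2n\mathsf H(2\varepsilon)$, and their expected sizes differ by at most $4\varepsilon n$. This proves the second claim. $\square$

**Proof of Theorem 2.** Choose $\varepsilon<\min\{m_*,\varepsilon_1/2,1/4\}$ with $\omega(\varepsilon)<\iota(\varepsilon_1/2)\,\varepsilon_1/8$. Take $s$ from Lemma 7, and take $T>\omega(\varepsilon)/\iota(\varepsilon/2)$. The trap is

$$\mathcal S=\{\sigma:\ P_tM(\sigma)\ge m_*-\varepsilon\text{ for some }t\in[s,s+T]\}.$$

It contains the starting state $V^+$. It contains no state with $L=U$, since $P_tM=0$ there by symmetry.

Let $\sigma\in\mathcal S$, and let $t'$ be a time that witnesses this. By Lemma 7, $\int_{t'}^\infty I_t(\sigma)\,dt\le\omega(\varepsilon)$.

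We have $|\frac d{dt}P_tM|\le4$. So to fall from $m_*-\varepsilon_1/2$ to $m_*-\varepsilon_1$ takes time at least $\varepsilon_1/8$, and by Lemma 6 it uses more entropy than is available. Thus $P_tM(\sigma)>m_*-\varepsilon_1$ on $[t',s+2T]$. By Lemma 6 and the choice of $T$, it cannot stay below $m_*-\varepsilon/2$ throughout $[s+T,s+2T]$. So some $t''$ in that interval has $P_{t''}M(\sigma)\ge m_*-\varepsilon/2$.

Run the tied chain from $\sigma$ for time $T$, and apply Lemma 4 with $F=P_{t''-T}M$. With probability at least $1-e^{-cn}$ we get $F(\sigma_T)\ge m_*-\varepsilon$, and so $\sigma_T\in\mathcal S$.

Once $L=U$, the two sets stay equal. The bounding chain therefore coalesces by time $mT$ with probability at most $me^{-cn}$. Take $m=\lfloor e^{cn/2}\rfloor$. The number of steps by then is Poisson with mean $nmT$, and the theorem follows with a smaller $c$. $\square$

## 5 Analysis of Arbitrary Couplings

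To prove Theorem 3, we show that two typical states at a small positive distance move apart, however they are coupled. Let $q\in(0,1)$ solve $q=\lambda(1-q)^\Delta$, and put $w=\Delta q$. Then $w\le\ln\Delta$ and $we^w=(1+o(1))\lambda\Delta$ as $\Delta\to\infty$. So for large $\Delta$ we have $w\ge1+\varepsilon'$, where $\varepsilon'>0$ depends only on $\varepsilon$.

Constants $C_k$ depend only on $k$. Fix $\eta>0$ small in terms of $k$ and $\varepsilon$. Take $b=b(1/(8k))$ from (G3), and put $\delta=\Delta^{-b-3}$ and $\delta'=\delta\Delta^{-3k-2}$.

For $x\in X$, let $N_j(x)$ count the neighbors of $x$ that have exactly $j$ neighbors in $X$. Call $x$ *typical* if

$$\big|(j-1)!\,\lambda N_j(x)-w^j\big|\le\eta w^j\qquad(1\le j\le k). \tag{8}$$

Call $X$ *good* if at most $\delta'n$ of its vertices are not typical.

**Lemma 8** *For large $\Delta$, with high probability, $\pi(X\text{ is not good})\le e^{-cn}$.*

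**Proof.** In the configuration model, the independent sets of size $\alpha n$ have expected total weight $e^{n\Phi(\alpha)+o(n)}$, where

$$\Phi(\alpha)=\alpha\ln\lambda+\mathsf H(\alpha)+\Delta\Big[(1-\alpha)\ln(1-\alpha)-\tfrac12(1-2\alpha)\ln(1-2\alpha)\Big].$$

With $q_\alpha=\alpha/(1-\alpha)$, we have $\Phi'(\alpha)=\ln[\lambda(1-q_\alpha)^\Delta/q_\alpha]$. So $\Phi$ has a unique maximum $\Phi_*$, at the point $\alpha_*$ where $q_\alpha=q$.

Condition on a given set $X$ of size $\alpha n$ being independent. Its half edges are then matched by a uniform injection into the other half edges. As $n\to\infty$, the law of $N_j(x)$ becomes binomial, with $\Delta$ trials and success probability $\binom{\Delta-1}{j-1}q_\alpha^{j-1}(1-q_\alpha)^{\Delta-j}$. At $\alpha_*$ its mean is $(1+o(1))w^j/((j-1)!\lambda)$ as $\Delta\to\infty$, which is at least $\Delta^\varepsilon/(2\,k!)$.

By Chernoff's bound, for large $\Delta$ and for $\alpha$ in a neighborhood of $\alpha_*$, each $x\in X$ fails (8) with probability at most $\delta'/2$. Switching two half edges changes the number of failures by a bounded amount. By Azuma's inequality, $X$ is then good with probability $1-e^{-cn}$.

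The sets that are not good therefore have expected weight at most $e^{n(\Phi_*-c)}$. By Markov's inequality, their actual weight obeys such a bound with high probability. This survives conditioning on the graph being simple, an event whose probability is bounded below.

It remains to show that $\frac1n\ln Z_\lambda\to\Phi_*$ in probability. Bhatnagar, Sly and Tetali [1, Theorem 1] proved that, for large $\Delta$, the measure $\pi$ converges locally to the invariant tree measure of density $\alpha_*$ whenever $\alpha_*<(2\ln\Delta-(3+o(1))\ln\ln\Delta)/\Delta$. This covers all activities up to $\lambda$, so $E|X|/n\to\alpha_*$ at each of them.

The derivatives of $\frac1nE\ln Z_\lambda$ and of $\Phi_*$ with respect to $\ln\lambda$ are $E|X|/n\le\lambda$ and $\alpha_*$. Integrating from activity 0 gives $\frac1nE\ln Z_\lambda\to\Phi_*$. The variable $\frac1n\ln Z_\lambda$ is bounded, and by Markov's inequality it is at most $\Phi_*+o(1)$ with high probability. So it converges in probability. $\square$

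### 5.1 The Drift

Let $\Theta$ be a tree with $m\le k$ vertices. A *move* of type $\Theta$ is a pair $(A,B)$ of disjoint independent sets with $G[A\cup B]\cong\Theta$. It removes $A$ and adds $B$. Its *weight* is $\lambda^{|B|}$, and its *footprint* is $A\cup B\cup N(B)$. It is *available* at $X$ if $X$ meets the footprint exactly in $A$.

Given $X\ne Y$, put $D=X\triangle Y$. Let $s=1$ on $X\setminus Y$ and $s=-1$ on $Y\setminus X$. For any other vertex $v$, choose a nearest $z\in D$ and put $s(v)=(-1)^{\operatorname{dist}(v,z)}s(z)$. Write $s(A)=\sum_{v\in A}s(v)$, and let

$$\Sigma_\Theta(X)=\sum\lambda^{|B|}\big(s(B)-s(A)\big),$$

where the sum is over the moves of type $\Theta$ available at $X$.

**Lemma 9** *For large $\Delta$ there is $c>0$ such that the following holds with high probability. If $X$ and $Y$ are good and $\delta n/2\le|D|\le\delta n$, then $\Sigma_\Theta(X)-\Sigma_\Theta(Y)\ge c|D|$ for every $\Theta$.*

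**Proof.** Call $z\in D$ *regular* if $B(z,2k)$ is a tree and every vertex of $X$ or $Y$ in it is typical for the sets that contain it. At most $2\Delta^{2k+1}\delta'n+o(n)$ vertices of $D$ are not regular. Each lies in the footprint of at most $C_k\Delta^k$ moves, of weight at most 1. These moves have total weight at most $C_k|D|/\Delta$.

For $z\in D$ and $y\in N(z)$, call $(z,y)$ *dirty* if a path of length at most $2k$ starts with the edge $zy$ and ends at another vertex of $D$. Let $N$ be the number of dirty pairs. Choose one path for each, and take the union of these paths with $D$.

This graph has $n'\le|D|+2kN\le\Delta^{-b}n$ vertices. The degrees in $D$ sum to at least $N$, and all other degrees are at least 2. By (G3),

$$N+2(n'-|D|)\le2\Big(1+\frac1{8k}\Big)n',$$

and so $N\le5|D|$.

Consider a move whose footprint contains a regular $z$. Call it *spoiled* at $z$ if $B$ contains $z$ or contains some $y$ with $(z,y)$ dirty. Otherwise call it *clean* at $z$.

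We bound the weight of the spoiled moves available at one of $X$, $Y$, $X-z$ and $Y-z$. Explore such a move from the vertex of $B$ that spoils it. Each vertex of $B$ determines its neighbors in $A$. Each new vertex of $B$ is adjacent to a typical vertex already found, and has at most $k$ neighbors in the relevant set $X$ or $Y$. By (8), there are at most $C_kw^k/\lambda$ choices for it. Summed over all regular $z$, these moves therefore have weight at most $C_k\lambda w^{k^2}(|D|+N)$.

Now let $z\in X\setminus Y$ be regular. The case $z\in Y\setminus X$ is symmetric. Apart from $z$, the footprint of a clean move lies in branches of $B(z,2k)$ that contain no vertex of $D$. So the footprint meets $D$ only at $z$, and $z$ is the unique nearest vertex of $D$ to each vertex of $A\cup B$.

The clean moves available at exactly one of $X$ and $Y$ are of two kinds.

1. The move is available at $X$, and $z\in A$.
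2. The move is available at $X-z$, hence at $Y$, and $z\in N(B)$.

For both kinds $s=1$ on $A$ and $s=-1$ on $B$. So a move of the first kind contributes $-m$ times its weight to $\Sigma_\Theta(X)-\Sigma_\Theta(Y)$. A move of the second kind contributes $m$ times its weight.

Let $W_1$ be the total weight of the moves available at $X$ with $z\in A$. Let $W_2$ be that of the moves available at $X-z$ with $z\in N(B)$. Both totals include spoiled moves.

To compute $W_1$, choose the vertex of $\Theta$ that maps to $z$, and embed $\Theta$ outward from it. A vertex of $B$ with degree $j$ and parent $x$ can be placed in $N_j(x)-O(k)$ ways. Its children can then be assigned in $(j-1)!$ ways. By (8) and the weight $\lambda$, this vertex contributes a factor $(1\pm2\eta)w^j$.

The degrees of the vertices of $B$ sum to $m-1$, and each move is counted $|\mathrm{Aut}\,\Theta|$ times. For $W_2$, attach $z$ as a new leaf to a chosen vertex of $\Theta$, so that the degrees sum to $m$. Hence

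$$W_1=(1\pm C_k\eta)\frac{m\,w^{m-1}}{|\mathrm{Aut}\,\Theta|},\qquad W_2=(1\pm C_k\eta)\frac{m\,w^{m}}{|\mathrm{Aut}\,\Theta|}.$$

Since $w\ge1+\varepsilon'$ and $\eta$ is small, $W_2-W_1\ge\varepsilon'/(2\,k!)$. At least half of $D$ is regular, so

$$\Sigma_\Theta(X)-\Sigma_\Theta(Y)\ge\Big(\frac{\varepsilon'}{4\,k!}-C_k\lambda w^{k^2}-\frac{C_k}\Delta\Big)|D|.$$

The coefficient is positive for large $\Delta$, because $\lambda w^{k^2}\le\Delta^{-\varepsilon}(\ln\Delta)^{k^2}$. $\square$

**Proof of Theorem 3.** Put $d_t=|X_t\triangle Y_t|$ and $\bar\kappa=\sum_\Theta\kappa(\Theta)$. Suppose that $(X_t,Y_t)$ satisfies the hypotheses of Lemma 9, and define $s$ from this pair. Then $d_t=s(X_t)-s(Y_t)$, while $d_{t+1}\ge s(X_{t+1})-s(Y_{t+1})$. The expectation of the last expression does not depend on the coupling. So, given the past,

$$E[d_{t+1}-d_t]\ge\sum_\Theta\kappa(\Theta)\big(\Sigma_\Theta(X_t)-\Sigma_\Theta(Y_t)\big)\ge c\bar\kappa n.$$

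Also $|d_{t+1}-d_t|\le2k$, and this difference is nonzero with probability at most $C\bar\kappa n$. Hence there is $\beta>0$, independent of $\kappa$ and $n$, with $E[e^{-\beta(d_{t+1}-d_t)}]\le1$.

Suppose that $d_t\in[\delta n-2k,\delta n]$ at a given time. By optional stopping, the probability that the distance then falls below $\delta n/2$, without exceeding $\delta n$ and with both states staying good, is at most $e^{-\beta(\delta n/2-2k)}$.

Both copies are stationary. By Lemma 8, they are both good at a given time with probability at least $1-2e^{-cn}$.

Finally, every state has probability at most $1/Z_\lambda\le(1+\lambda)^{-n/(\Delta+1)}$. At most $e^{n\mathsf H(\delta)}$ states lie within distance $\delta n$ of $X_0$. Since $\delta\le\Delta^{-3}$, this gives $P(d_0\le\delta n)\le e^{-cn}$.

If $d_0>\delta n$, the distance must cross $[\delta n/2,\delta n]$ before the copies meet. A union bound over time shows that they meet within $t$ steps with probability at most $C(t+1)e^{-cn}$. The theorem follows with a smaller $c$. $\square$
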